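# Limits of Tailored Scoring Rules: Rates for Cross-Fitted Inverse Probability Weighting with a Single Propensity Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Plaud et al. (2026) tailor a proper scoring rule to Inverse Probability Weighting (IPW) with one cross-fitted propensity score. We determine what the best possible learner can achieve in this pipeline. Assume strict overlap, bounded outcomes, a covariate density bounded above and below on $[0,1]^d$, an $\alpha$-Hölder propensity score and $\beta$-Hölder outcome regressions. Over all learners that use neither the outcomes nor a unit's own treatment, the minimax root mean squared error of unnormalized IPW has order
$$N^{-1/2}+N^{-(\alpha+\beta)/(\alpha+\min(\alpha,\beta)+d)},$$
up to a factor $\log N$ when $\alpha<\beta=d/2$. When $\beta\le\alpha$, the tailored loss attains this rate on a suitable model class, and so does the log-loss. When $\beta>\alpha$, we use a forecasting algorithm. The lower bound comes from sharing one score between the two arms. For $\alpha>0$, two cross-fitted scores give the rate $N^{-1/2}$ as soon as $\alpha+\beta>d/2$, whereas one score requires $\beta+\max(\alpha,\beta)\ge d$.

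## 1 Introduction

IPW estimates an Average Treatment Effect (ATE) in two steps. A model first predicts the probability of treatment, and its predictions are then inverted to weight the outcomes. The first step can be designed with the second in mind.

Plaud et al. (2026) do this through the training loss. They bound the Mean Squared Error (MSE) of cross-fitted IPW by an expected divergence between the true and fitted scores, and derive a proper scoring rule with the same curvature. Their analysis is an upper bound, so a different loss, architecture or tuning rule might do much better. This raises the question:

> *With complete freedom in how the propensity score is learned from covariates and treatments, how accurate can cross-fitted IPW be?*

The answer is governed by a conflict between the arms. Suppose that a random estimate $q$ of a probability $e$ gives unbiased weights to both, so that $\mathbb E[1/q]=1/e$ and $\mathbb E[1/(1-q)]=1/(1-e)$. The odds $O=(1-q)/q$ then satisfy $\mathbb E[O]\,\mathbb E[1/O]=1$, and Jensen's inequality forces $q$ to be constant. A score that responds to the data creates bias through its noise, while a score that ignores the data leaves confounding in place.

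We turn this conflict into rates for the Hölder model of Section 2.3:

- We prove a bias lower bound for every outcome-blind, held-out propensity score, including leave-one-out and randomized scores (Proposition 3.1).
- We obtain the minimax rate of unnormalized IPW over these scores, with a logarithmic gap on one boundary segment (Theorem 3.4).
- We show that the tailored loss attains this rate when $\beta\le\alpha$, and give a different learner for $\beta>\alpha$ (Propositions 3.6 and 3.7).
- For $\alpha>0$, we show that the lower bound can be escaped by using one score per arm or by normalizing the weights (Proposition 3.8).

**Notation.** We write $|\cdot|$ for Euclidean and operator norms, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$ for random variables, and $\|u\|_\infty$ for the supremum norm of a function. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on fixed parameters of the model and method. Rate statements hold for all sufficiently large $N$.

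## 2 Related Work and Background

### 2.1 Tailored Scoring Rules

A smooth strictly proper loss $\ell$ is determined, up to constants, by a weight function $w$ (Buja et al., 2005). Its canonical mapping $\sigma$ satisfies $(\sigma^{-1})'=w$, which gives
$$\partial_z\,\ell(t,\sigma(z))=\sigma(z)-t. \tag{1}$$
We call $(\ell,\sigma)$ a *canonical pair* if (1) holds and $\sigma:\mathbb R\to(0,1)$ is a smooth bijection with $\sigma'>0$. The log-loss with the sigmoid is one example. Another is the pair of Plaud et al., for which
$$w(q)=2\left[q^{-2}+(1-q)^{-2}+q^{-3}+(1-q)^{-3}\right].$$
Treating the cross-fitted score $\hat e$ as fixed, they bound the MSE by $C_0+C_1\mathbb E[d_{\rm task}(e,\hat e)]$. We only need the fact that their divergence satisfies $d_{\rm task}(p,q)\ge(p/q-1)^2\ge(p-q)^2$.

### 2.2 Undersmoothing, Sample Splitting and Lower Bounds

Undersmoothed propensity models can make IPW efficient under sufficient regularity (Hirano et al., 2003; Ertefaie et al., 2023). For unrestricted estimators in Hölder models, the classical threshold for the rate $N^{-1/2}$ is $\alpha+\beta=d/2$ (Robins et al., 2009; Mukherjee et al., 2017).

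The closest results concern particular learners. Newey and Robins (2018) identify a nonlinearity bias of order $k/N$ for series estimators with $k$ terms. McGrath and Mukherjee (2022) study wavelet estimators of the expected conditional covariance and prove matching bounds on bias terms of orders $k/N$ and $k^{-(\alpha+\beta)/d}$. Balancing these terms gives the exponent that we find when $\beta\le\alpha$. Su et al. (2023) show that IPW with an in-sample logistic fit needs a sample size quadratic in the dimension. Such results leave open whether a better or bias-corrected learner removes the obstruction. Our lower bound holds for every held-out learner, and for $\beta>\alpha$ the optimal rate is faster than this balance suggests.

Low (1995) and Derumigny and Schmidt-Hieber (2023) prove bias–variance trade-offs that apply to all estimators. Proposition 3.1 is in their spirit. Its additional step is to show that the variance of the score appears in the *bias* of IPW, even though shrinkage can partly cancel it.

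Our upper bounds build on sieve estimation and on the defensive forecasting method of Vovk, Takemura and Shafer (2005), surveyed by Perdomo and Recht (2025). Separate scores for the two arms appear in calibrated estimation (Tan, 2020). Our two-score estimator is related to Riesz regression (Chernozhukov et al., 2022) and to the higher-order corrections of Mukherjee et al. (2017). It serves to locate the cause of the lower bound, and we do not claim its threshold $d/2$ as new.

### 2.3 Background on Causal Inference

We observe $N$ independent copies of $(X,T,Y)$, where $Y=Y(T)$ and $(Y(0),Y(1))\perp T\mid X$. Write
$$e(x)=\mathbb P(T=1\mid X=x),\qquad \mu_t(x)=\mathbb E[Y(t)\mid X=x],\qquad \tau=\mathbb E[Y(1)-Y(0)].$$

For $s>0$, let $\mathcal H^s(L)$ contain the functions on $[0,1]^d$ whose derivatives of order at most $m=\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $m$ are $(s-m)$-Hölder with constant $L$. Let $\mathcal H^0(L)$ contain all measurable functions bounded by $L$.

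Fix $L\ge1$, $\eta\in(0,1/4]$, and $\alpha,\beta\ge0$ with $\alpha+\beta>0$. The model $\mathcal P_{\alpha,\beta}$ consists of the laws satisfying:

- **Design:** $X$ has a density on $[0,1]^d$ with values in $[1/L,L]$.
- **Overlap:** $\eta\le e\le1-\eta$.
- **Regularity:** $e\in\mathcal H^\alpha(L)$, $\mu_0,\mu_1\in\mathcal H^\beta(L)$, and $|Y(t)|\le L$.

> **Definition 2.1 (Held-out scores).** Scores $q_1,\dots,q_N\in(0,1)$ are *held-out* if each $q_i$ is a measurable function of $X_1,\dots,X_N$, the other treatments $(T_l)_{l\ne i}$, and an independent random seed.

This covers any classifier that is trained, tuned, clipped or calibrated within the training folds. The number of folds is arbitrary. The estimator is
$$\hat\tau=\frac1N\sum_{i=1}^N\left(\frac{T_iY_i}{q_i}-\frac{(1-T_i)Y_i}{1-q_i}\right).$$
When the weights are integrable, conditioning on the arguments of $q_i$ gives
$$\mathbb E\hat\tau-\tau=\frac1N\sum_i\mathbb E\,B(X_i,q_i),\qquad B(x,q)=(e(x)-q)\left(\frac{\mu_1(x)}q+\frac{\mu_0(x)}{1-q}\right). \tag{2}$$

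## 3 Limits of tailoring to the downstream task

Section 3.1 proves a lower bound on an arbitrary covariate space. Section 3.2 applies it to $\mathcal P_{\alpha,\beta}$ and gives the corresponding learners.

### 3.1 General Framework: One Score for Two Arms

Fix a covariate distribution. Let $\xi$ be a random function with values in $[-1,1]$, drawn from a finite set independently of the covariates. For $\delta\in(0,1/6]$ and $\lambda\in(0,1]$, set $e=(1+\delta\xi)/2$ and consider two outcome laws:
$$\textbf{(A)}\quad Y(1)=\tfrac12,\quad Y(0)=-\tfrac12;\qquad\qquad\textbf{(B)}\quad Y(1)=Y(0)=\tfrac\lambda2\,\xi(X).$$
Law (A) penalizes noise in the score, and law (B) penalizes failure to track $\xi$. A held-out score behaves identically under both. Define
$$\kappa=\mathbb E\,\xi(X_1)^2,\qquad\bar\xi_i=\mathbb E\big[\xi(X_i)\mid X_1,\dots,X_N,(T_l)_{l\ne i}\big].$$

#### 3.1.1 Linking Score Variance to Downstream Bias

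> **Proposition 3.1 (Two-arm inequality).** Suppose that $\kappa>0$ and $\mathbb E\bar\xi_i^2\le\rho\kappa$ for all $i$, where $0<\rho\le1/16$. For any held-out scores, some realization of $\xi$ and one of the laws (A), (B) give
> $$|\mathbb E\hat\tau-\tau|\ge\frac\kappa{11}\min\left\{\lambda\delta,\ \frac{\delta^2}\rho\right\}.$$

**Proof.** Under (A), $\hat\tau$ is a sum of nonnegative terms and $e\in[5/12,7/12]$. So either the bias is infinite for some $\xi$, or all the weights $1/q_i$ and $1/(1-q_i)$ are integrable. Assume the latter, and let $r$ be the largest absolute bias over the laws considered.

Draw an independent uniform index $I$, and put
$$g=2q_I-1,\qquad a=\frac g{1-g^2},\qquad v=\frac{g^2}{1-g^2}.$$
Abbreviate $\xi(X_I)$ to $\xi$. Substitution into (2) gives
$$B(X_I,q_I)=\begin{cases}v-\delta\xi a&\text{under (A)},\\ \lambda\big[\delta\xi^2(1+v)-\xi a\big]&\text{under (B)}.\end{cases}$$
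Set $V=\mathbb Ev$ and $U=\mathbb E[\xi a]$, averaging also over the random function. Since $v\ge0$,
$$V\le r+\delta U,\qquad U\ge\delta\kappa-r/\lambda. \tag{3}$$
The scores are held-out, so $U=\mathbb E[\bar\xi_Ia]$. Moreover, $|a|=\sqrt{v(1+v)}\le\sqrt v+v$ and $|\bar\xi_I|\le1$. By Cauchy–Schwarz,
$$U\le\sqrt{\rho\kappa V}+V. \tag{4}$$

If $r>\lambda\delta\kappa/4$, the claim holds. Otherwise (3) gives $U\ge3\delta\kappa/4$, hence $r\le U/3$ and $V\le U/2$. Then (4) and (3) yield
$$U^2\le4\rho\kappa V\le4\rho\kappa r+4\rho\kappa\delta U\le4\rho\kappa r+U^2/3.$$
Therefore $r\ge U^2/(6\rho\kappa)\ge3\kappa\delta^2/(32\rho)$, which implies the claim. ∎

#### 3.1.2 Bounding What the Learner Can Recover

> **Proposition 3.2 (Independent perturbations).** Let $\xi=\sum_{j=1}^ks_j\psi_j$, where the $s_j$ are independent uniform signs. Suppose the $\psi_j$ have disjoint supports, $|\psi_j|\le1$, and $\mathbb E\psi_j(X)^2=\kappa/k>0$. If $\delta^2\le k/(32N)$, then Proposition 3.1 applies with $\rho=2N\delta^2/k$. In particular, the worst-case absolute bias is at least
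> $$\frac\kappa{22}\min\left\{\lambda\delta,\ \frac kN\right\}.$$

**Proof.** Let $D=(X_l,T_l)_{l\ne i}$ and $\bar s_j=\mathbb E[s_j\mid D]$. Since $X_i$ is independent of $(s,D)$,
$$\mathbb E\bar\xi_i^2=\frac\kappa k\sum_j\mathbb E\bar s_j^2.$$
Pinsker's inequality and independence of the signs bound this sum by mutual information:
$$\frac12\sum_j\mathbb E\bar s_j^2\le\sum_j\mathrm I(s_j;D)\le\mathrm I(s;D).$$
The last quantity is at most the average Kullback–Leibler divergence of the law of $D$ given $s$ from its law under $e\equiv1/2$. Each observation contributes at most the corresponding $\chi^2$ divergence, which is at most $\delta^2$. Thus $\mathrm I(s;D)\le N\delta^2$. ∎

**Remark 3.3 (Linear backbones).** Let $X$ be uniform on $k\le N$ categories, so that a linear model on one-hot features is correctly specified. Take the $\psi_j$ to be indicators, $\lambda=1$ and $\delta=\sqrt{k/N}/6$. Every held-out score then has worst-case bias at least $k/(132N)$. The rate $N^{-1/2}$ therefore requires $k\lesssim\sqrt N$, whatever loss is used.

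### 3.2 Application to Hölder Models

#### 3.2.1 Deriving the Minimax Rate

Define
$$R_N=\inf_{\text{held-out scores}}\ \sup_{\mathcal P_{\alpha,\beta}}\|\hat\tau-\tau\|_2,\qquad\gamma=\frac{\alpha+\beta}{\alpha+\min(\alpha,\beta)+d}.$$

> **Theorem 3.4 (Minimax rate of single-score IPW).** Unless $\alpha<\beta=d/2$,
> $$R_N\asymp N^{-1/2}+N^{-\gamma}.$$
> If $\alpha<\beta=d/2$, then $N^{-1/2}\lesssim R_N\lesssim N^{-1/2}\log N$. The upper bounds are attained by $K$-fold cross-fitting, for any fixed $K\ge2$.

Note that $\gamma\ge1/2$ exactly when $\beta+\max(\alpha,\beta)\ge d$.

**Proof Sketch.** Apply Proposition 3.2 to $k=h^{-d}$ smooth bumps of width $h$, with $\delta\asymp h^\alpha$ and $\lambda\asymp h^\beta$. The bias is at least of order $h^{\alpha+\beta}$ once $k/N$ exceeds both $h^{\alpha+\beta}$ and $h^{2\alpha}$. The first condition is binding when $\beta\le\alpha$, and the second when $\beta>\alpha$. Appendix A gives the details. The upper bounds are Propositions 3.6 and 3.7.

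**Remark 3.5 (Slack in the divergence bound).** Appendix A also shows that any held-out scores satisfy
$$\sup_{\mathcal P_{\alpha,\beta}}\frac1N\sum_i\mathbb E\,d_{\rm task}(e(X_i),q_i)\gtrsim N^{-2\alpha/(2\alpha+d)}.$$
The bound of Plaud et al. thus cannot certify a root MSE of smaller order than $N^{-\alpha/(2\alpha+d)}$. This is polynomially larger than $R_N$ for every $\alpha,\beta$ in our model.

#### 3.2.2 Attaining the Rate with a Canonical Pair

> **Proposition 3.6 (Rough outcomes).** Let $\beta\le\alpha$, and let $(\ell,\sigma)$ be any canonical pair. Minimize the training loss over piecewise polynomial logits of degree $\lceil\alpha\rceil$ on cubes of side $h\asymp N^{-1/(\alpha+\beta+d)}$, with each cube's coefficients in a sufficiently large fixed ball. Cross-fitted IPW then satisfies
> $$\sup_{\mathcal P_{\alpha,\beta}}\|\hat\tau-\tau\|_2\lesssim N^{-1/2}+N^{-(\alpha+\beta)/(\alpha+\beta+d)}.$$

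The proof is in Appendix B.2. In this regime, no held-out learner improves on either the tailored loss or the log-loss by more than a constant factor in worst-case error.

#### 3.2.3 Attaining the Rate by Forecasting

The first inequality in (3) shows that correlation with the signal can offset variance in the score. When the outcomes are smoother than the propensity score, a learner can exploit this by enforcing balance in both arms on observations it has not yet seen.

> **Proposition 3.7 (Smooth outcomes).** Let $\alpha<\beta$. There is a randomized, outcome-blind learner with values in $[\eta,1-\eta]$ whose cross-fitted IPW estimator satisfies
> $$\sup_{\mathcal P_{\alpha,\beta}}\|\hat\tau-\tau\|_2\lesssim\begin{cases}N^{-(\alpha+\beta)/(2\alpha+d)}&\beta<d/2,\\N^{-1/2}\log N&\beta=d/2,\\N^{-1/2}&\beta>d/2.\end{cases}$$

**Proof Sketch.** The learner predicts the training treatments sequentially, keeping the residuals $T-q$ nearly orthogonal to four groups of features. Two groups control the distance from $q$ to $e$. The other two contain the factors $1/q$ and $1/(1-q)$ and control imbalance in the two arms. See Appendix B.3.

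#### 3.2.4 Separating the Two Arms

> **Proposition 3.8 (Escaping the lower bound).** Let $\alpha>0$ and $\varepsilon\in(0,1)$. A root MSE of
> $$O\big(N^{-1/2}+N^{-(1-\varepsilon)(\alpha+\beta)/d}\big)$$
> is attainable uniformly over $\mathcal P_{\alpha,\beta}$ by each of the following:
>
> (i) unnormalized IPW with a separate outcome-blind, cross-fitted score for each arm;
>
> (ii) the Hájek estimator, which normalizes the weights within each arm, with one randomized, outcome-blind, cross-fitted score.

For small $\varepsilon$, this is polynomially faster than $R_N$ whenever $\gamma<1/2$. The score in (ii) is deliberately inconsistent for $e$. It shows that IPW and Hájek can have different optimal exponents, although Plaud et al. derive the same task divergence for both. The proof is in Appendix B.4.

## 4 Comparison of Rates

The table evaluates the results for $d=3$. Entries are orders of the root MSE.

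| $(\alpha,\beta)$ | Limit of the divergence bound | Best single score | Attained with two scores |
|---|---|---|---|
| $(2,0)$ | $N^{-2/7}$ | $N^{-2/5}$ | $N^{-1/2}$ |
| $(1,1)$ | $N^{-1/5}$ | $N^{-2/5}$ | $N^{-1/2}$ |
| $(1,5/4)$ | $N^{-1/5}$ | $N^{-9/20}$ | $N^{-1/2}$ |
| $(1,7/4)$ | $N^{-1/5}$ | $N^{-1/2}$ | $N^{-1/2}$ |

The three rates already differ for Lipschitz functions of three covariates.

## 5 Conclusion

In Hölder models with strict overlap, cross-fitted IPW can be polynomially more accurate than its divergence bound certifies. It also has a limit that no training objective can cross, because one held-out score must weight both arms. When the propensity score is at least as smooth as the outcomes, the tailored loss reaches that limit, and a better exponent requires changing the pipeline.

## Limitations

**The boundary segment.** For $\alpha<\beta=d/2$, our bounds differ by a factor $\log N$.

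**Constants and adaptation.** The overlap $\eta$ is fixed, and the learners know the model parameters. Tailoring may still improve constants substantially under weak overlap. We do not determine whether a loss minimizer attains the rate when $\beta>\alpha$.

**Scope.** The lower bound concerns worst-case bias and MSE of unnormalized IPW. It does not cover in-sample scores or estimators that learn from the outcomes.

## Appendix A. Proofs of the Lower Bounds

**Theorem 3.4.** Let $X$ be uniform. Set
$$h^{-1}=\left\lceil N^{1/(\alpha+\min(\alpha,\beta)+d)}\right\rceil,\qquad k=h^{-d}.$$
Then
$$k/N\ge h^{\alpha+\min(\alpha,\beta)}=\max\{h^{2\alpha},h^{\alpha+\beta}\}. \tag{5}$$

Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)^d$, with $|\psi|\le1$. Let $\psi_1,\dots,\psi_k$ be its rescaled copies on the cubes of side $h$, and let $\xi=\sum_js_j\psi_j$. Then $\kappa=\int\psi^2$ is a positive constant. For each fixed $s\ge0$, we have $h^s\xi\in\mathcal H^s(C)$ with $C$ independent of $h$ and of the signs.

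Take $\delta=c_0h^\alpha$ and $\lambda=c_0h^\beta$. For a sufficiently small $c_0\le1/6$, all the laws (A) and (B) belong to $\mathcal P_{\alpha,\beta}$. By (5), $\delta^2\le k/(32N)$ and $\lambda\delta\le k/N$. Proposition 3.2 gives
$$R_N\ge\frac{\kappa c_0^2}{22}h^{\alpha+\beta}\gtrsim N^{-\gamma}.$$

For the term $N^{-1/2}$, take $e\equiv1/2$ and $Y(0)=0$. Let $Y(1)\in\{-1,1\}$ be independent of $(X,T)$, with mean either $0$ or $1/(2\sqrt N)$. The two sample laws have Kullback–Leibler divergence at most $1/4$, so Le Cam's two-point inequality gives $R_N\gtrsim N^{-1/2}$. ∎

**Remark 3.5.** Use the same propensity scores with $h^{-1}=\lceil N^{1/(2\alpha+d)}\rceil$, and outcome law (A). Again $\delta^2\le k/(32N)$. The posterior mean minimizes squared error, so
$$\mathbb E(e(X_i)-q_i)^2\ge\frac{\delta^2}4\big(\kappa-\mathbb E\bar\xi_i^2\big)\ge\frac{15}{64}\kappa\delta^2\gtrsim N^{-2\alpha/(2\alpha+d)}.$$
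The claim follows from $d_{\rm task}(p,q)\ge(p-q)^2$. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Cross-Fitting and Piecewise Polynomials

Use $K$ folds of nearly equal size, so that each training set has size $n\asymp N$. Write $P_n$ for its empirical measure and $P$ for the population law. Integrals are taken against the law of $X$.

For a learned function $\hat e$, let $b(\hat e)=\int B(x,\hat e(x))$. Suppose $\hat e$ takes values in a fixed compact subset of $(0,1)$. Given the training data and seed, the error on the evaluation fold is $b(\hat e)$ plus an average of bounded, independent, centered variables. Minkowski's inequality, which requires no independence between folds, gives
$$\|\hat\tau-\tau\|_2\lesssim N^{-1/2}+\max_{\rm folds}\|b(\hat e)\|_2. \tag{6}$$
The same reasoning applies to each arm separately, for any bounded learned weights.

Partition $[0,1]^d$ into $k=h^{-d}$ cubes $Q$. Let $\phi(x)$ list the monomials of degree at most $\lceil\max(\alpha,\beta)\rceil$ in the coordinates that rescale the cube containing $x$ to $[0,1]^d$. We use three standard facts, with $s\in\{\alpha,\beta\}$.

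**(F1)** On each cube, a function $u\in\mathcal H^s(C)$ is uniformly within $O(h^s)$ of a polynomial $\phi^\top\theta$ with $|\theta|\lesssim1$. This is Taylor's theorem; for $s=0$, take $\theta=0$.

**(F2)** Let $\omega$ be bounded above and below by positive constants. The matrices $G_Q=k\int_Q\omega\phi\phi^\top$ then have eigenvalues bounded above and below. The projection onto piecewise polynomials in $L^2(\omega\,dP)$ is
$$\Pi_\omega u=\phi^\top G_Q^{-1}\,k\int_Q\omega u\phi\quad\text{on }Q.$$
It is bounded in supremum norm and reproduces piecewise polynomials. Hence (F1) gives $\|u-\Pi_\omega u\|_\infty\lesssim h^s$ for $u\in\mathcal H^s(C)$.

**(F3)** For bounded $F$, $k\le n$ and fixed $p\ge2$, Rosenthal's inequality gives $\|k(P_n-P)(F1_Q)\|_p\lesssim\sqrt{k/n}$.

### B.2 Proof of Proposition 3.6

Here $\alpha>0$. The choice of $h$ gives $k/n\asymp h^{\alpha+\beta}$, so $k\le n$ for large $n$.

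By overlap, $\sigma^{-1}\circ e\in\mathcal H^\alpha(C)$. Let $\theta_Q^\circ$ be its coefficients from (F1), and choose the radius $R$ so that $|\theta^\circ_Q|\le R-1$ throughout the model. Let $\hat\theta_Q$ minimize
$$\mathcal L_Q(\theta)=kP_n\big[1_Q\,\ell(T,\sigma(\phi^\top\theta))\big]\quad\text{over }|\theta|\le R.$$
On $Q$, define
$$\hat e=\sigma(\phi^\top\hat\theta_Q),\qquad e^\circ=\sigma(\phi^\top\theta_Q^\circ),\qquad\omega=\sigma'(\phi^\top\theta_Q^\circ).$$
Then $\|e-e^\circ\|_\infty\lesssim h^\alpha$, and $\hat e$ stays in a fixed compact subset of $(0,1)$.

**Expansion on one cube.** Let $G_Q$ be as in (F2), and set
$$S_Q=kP_n[1_Q\phi(T-e^\circ)],\qquad\hat G_Q=kP_n[1_Q\omega\phi\phi^\top],$$
$$\Delta_Q=|S_Q|+|\hat G_Q-G_Q|+k|(P_n-P)1_Q|.$$
By (F3), $\|\Delta_Q\|_4\lesssim h^\alpha+\sqrt{k/n}$. We claim that $u_Q=\hat\theta_Q-\theta_Q^\circ$ satisfies
$$|u_Q|\lesssim\Delta_Q,\qquad|u_Q-G_Q^{-1}S_Q|\lesssim\Delta_Q^2. \tag{7}$$

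Suppose first that $\Delta_Q$ is below a sufficiently small constant. Then $\hat G_Q\succeq cI$. By (1), $\mathcal L_Q$ has gradient $-S_Q$ at $\theta_Q^\circ$. Its Hessian dominates a constant multiple of $\hat G_Q$ throughout the ball, since $\sigma'$ is bounded above and below on bounded intervals. Therefore
$$0\ge\mathcal L_Q(\hat\theta_Q)-\mathcal L_Q(\theta_Q^\circ)\ge-S_Q^\top u_Q+c'|u_Q|^2.$$
This proves the first bound and shows that $\hat\theta_Q$ is interior. Expanding its vanishing gradient, and using $kP_n1_Q\lesssim1$, gives
$$S_Q=G_Qu_Q+O(\Delta_Q|u_Q|+|u_Q|^2),$$
which proves the second bound. If instead $\Delta_Q$ exceeds the small constant, both bounds follow from $|u_Q|\le2R$ and $|S_Q|\le\Delta_Q$.

Consequently, on $Q$,
$$|\hat e-e^\circ|\lesssim\Delta_Q,\qquad\hat e-e^\circ=\omega\,\phi^\top G_Q^{-1}S_Q+O(\Delta_Q^2).$$

**Summing over cubes.** Let $\Gamma=\mu_1/e+\mu_0/(1-e)$. Since $\alpha\ge\beta$, we have $\Gamma\in\mathcal H^\beta(C)$. Also,
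$$b(\hat e)=\int\Gamma(e-\hat e)+O\Big(\int(e-\hat e)^2\Big).$$
With $\tilde\Gamma=\Pi_\omega\Gamma$, the formula in (F2) gives
$$\int_Q\Gamma\omega\,\phi^\top G_Q^{-1}S_Q=P_n[1_Q\tilde\Gamma(T-e^\circ)].$$
It follows that
$$b(\hat e)=\int(\Gamma-\tilde\Gamma)(e-e^\circ)-(P_n-P)[\tilde\Gamma(T-e^\circ)]+O\Big(h^{2\alpha}+\frac1k\sum_Q\Delta_Q^2\Big).$$
The functions $\tilde\Gamma$ and $e^\circ$ are bounded and nonrandom. Hence
$$\|b(\hat e)\|_2\lesssim h^{\alpha+\beta}+n^{-1/2}+h^{2\alpha}+k/n\lesssim n^{-1/2}+h^{\alpha+\beta},$$
and (6) completes the proof. ∎

### B.3 Proof of Proposition 3.7

**1. Multiscale features.** Let $h=2^{-J}$, with $J$ chosen below. For $0\le j\le J$, let $\phi_j(x)$ have one block for each dyadic cube of side $2^{-j}$. The block containing $x$ holds the local monomials, and the others are zero. For $s\in\{\alpha,\beta\}$, define
$$\pi_{s,j}=2^{j(d/2-s)},\qquad A_s=\sum_{j=0}^J\pi_{s,j}\ge1,\qquad\Phi_s(x)=\Big(\sqrt{\pi_{s,j}/A_s}\;\phi_j(x)\Big)_{j=0}^J.$$
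Then $|\Phi_s(x)|\lesssim1$. Moreover, every $u\in\mathcal H^s(L)$ admits a vector $c_u$ with
$$\|u-c_u^\top\Phi_s\|_\infty\lesssim h^s,\qquad|c_u|\lesssim A_s. \tag{8}$$

To see this, let $u_j$ be the approximation (F1) at level $j$, and put $u_{-1}=0$. On each level-$j$ cube, $u_j-u_{j-1}$ is a polynomial bounded by $O(2^{-js})$. Equivalence of norms on polynomials gives $u_j-u_{j-1}=c_j^\top\phi_j$ with $|c_j|\lesssim\pi_{s,j}$. The vector $c_u=(\sqrt{A_s/\pi_{s,j}}\,c_j)_j$ then satisfies $c_u^\top\Phi_s=u_J$ and $|c_u|^2\lesssim A_s^2$.

**2. The forecasts.** For $q\in[\eta,1-\eta]$, define the bounded feature vector
$$\Phi(x,q)=\left(q,\ \Phi_\alpha(x),\ \frac{\Phi_\beta(x)}q,\ \frac{\Phi_\beta(x)}{1-q}\right).$$
We apply defensive forecasting to these features. Start from $Z_0=0$. At step $t=1,\dots,n$, put $S_t(x,q)=Z_{t-1}^\top\Phi(x,q)$ and define a function $p_t$ as follows:

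- If $S_t(x,\eta)\le0$, set $p_t(x)=\eta$.
- Otherwise, if $S_t(x,1-\eta)\ge0$, set $p_t(x)=1-\eta$.
- Otherwise, let $p_t(x)$ be the smallest zero of $S_t(x,\cdot)$ in $[\eta,1-\eta]$, which exists by continuity.

Then update
$$Z_t=Z_{t-1}+(T_t-p_t(X_t))\,\Phi(X_t,p_t(X_t)).$$
In each case, overlap gives $(e(x)-p_t(x))\,S_t(x,p_t(x))\le0$. Expanding the square yields $\mathbb E|Z_t|^2\le\mathbb E|Z_{t-1}|^2+C$, so $\mathbb E|Z_n|^2\lesssim n$.

Let
$$\bar Z=\frac1n\sum_t\int(e(x)-p_t(x))\,\Phi(x,p_t(x)).$$
The vector $Z_n-n\bar Z$ is a sum of $n$ bounded martingale differences. Therefore
$$\mathbb E|\bar Z|^2\lesssim1/n. \tag{9}$$

**3. Accuracy and balance.** Put
$$\mathcal D=\frac1n\sum_t\int(e-p_t)^2,\qquad\bar b=\frac1n\sum_tb(p_t).$$
In $\mathcal D$, write one factor $e-p_t$ as $(e-c_e^\top\Phi_\alpha)+c_e^\top\Phi_\alpha-p_t$. Cauchy–Schwarz, (8) and the first two components of $\bar Z$ give
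$$\mathcal D\lesssim h^\alpha\sqrt{\mathcal D}+A_\alpha|\bar Z|,\qquad\text{so}\qquad\mathcal D\lesssim h^{2\alpha}+A_\alpha|\bar Z|.$$
Next, approximate $\mu_1$ and $\mu_0$ using (8). The last two components of $\bar Z$ give
$$|\bar b|\lesssim A_\beta|\bar Z|+h^\beta\sqrt{\mathcal D}.$$
Combining these bounds with (9) and $\mathcal D\le1$,
$$\mathbb E\bar b^2\lesssim\frac{A_\beta^2}n+h^{2\beta}\min\left\{1,\ h^{2\alpha}+\frac{A_\alpha}{\sqrt n}\right\}. \tag{10}$$

If $\alpha<\beta<d/2$, choose $h\asymp n^{-1/(2\alpha+d)}$. For both values of $s$,
$$A_s/\sqrt n\lesssim h^{s-d/2}/\sqrt n\asymp h^{s+\alpha}.$$
Thus (10) gives $\|\bar b\|_2\lesssim h^{\alpha+\beta}$.

If $\beta\ge d/2$, choose $h\asymp n^{-1/d}$. Then $h^{2\beta}\lesssim1/n$, so $\|\bar b\|_2\lesssim A_\beta/\sqrt n$. Here $A_\beta\lesssim\log n$ when $\beta=d/2$, and $A_\beta\lesssim1$ when $\beta>d/2$.

**4. Producing one function.** Partition $[0,1]^d$ into at least $n$ equal cubes. For each cube, independently draw $t$ uniformly from $\{1,\dots,n\}$ and set $\hat e=p_t$ on that cube. Given the training data, $b(\hat e)$ has mean $\bar b$. Its conditional variance is $O(\sum_QP(Q)^2)=O(1/n)$, because $B$ is bounded on $[\eta,1-\eta]$. Hence $\|b(\hat e)\|_2\lesssim\|\bar b\|_2+n^{-1/2}$, and (6) completes the proof. ∎

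### B.4 Proof of Proposition 3.8

**Part (i).** We construct the treated weight $\hat w_1$, whose reciprocal is the treated arm's score. The control weight $\hat w_0$ is obtained by replacing $(T,e,\mu_1)$ with $(1-T,1-e,\mu_0)$.

Let $h^{-1}=\lfloor n^{(1-\varepsilon)/d}\rfloor$, $M=\lceil1/\varepsilon\rceil$ and $\nu=\sqrt{k/n}$. Then $\nu^M\le n^{-1/2}$. Take $M+1$ disjoint training batches of size $\lfloor n/(M+1)\rfloor$, with empirical measures $P^{(0)},\dots,P^{(M)}$. For large $n$, each batch has at least $k$ observations.

On each cube $Q$, suppressing its index, define
$$G=k\int_Qe\phi\phi^\top,\qquad c=k\int_Q\phi,\qquad\theta^*=G^{-1}c,$$
$$\hat G_l=kP^{(l)}[1_QT\phi\phi^\top],\qquad\hat c_l=kP^{(l)}[1_Q\phi].$$
The function $w^*=\phi^\top\theta^*$ equals $\Pi_e(1/e)$, so $\|w^*-1/e\|_\infty\lesssim h^\alpha$. By orthogonality,
$$\left|\int\mu_1(ew^*-1)\right|=\left|\int e\,(\mu_1-\Pi_e\mu_1)(w^*-1/e)\right|\lesssim h^{\alpha+\beta}. \tag{11}$$

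Let $c_*>0$ be a lower bound on the eigenvalues of $G$ throughout the model. Set $\Lambda=\hat G_0^{-1}$ if $\hat G_0\succeq(c_*/2)I$, and $\Lambda=0$ otherwise. In both cases, $|\Lambda|\lesssim1$ and $|I-\Lambda G|\lesssim|\hat G_0-G|$. Starting from $\theta_0=0$, iterate
$$\theta_l=\theta_{l-1}+\Lambda(\hat c_l-\hat G_l\theta_{l-1}),\qquad l=1,\dots,M.$$
With $\zeta_l=(\hat c_l-c)-(\hat G_l-G)\theta_{l-1}$, this becomes
$$\theta_l-\theta^*=(I-\Lambda G)(\theta_{l-1}-\theta^*)+\Lambda\zeta_l.$$
Induction, Hölder's inequality and (F3) give $\|\theta_l-\theta^*\|_p\lesssim\nu$ for $1\le l\le M$ and every fixed $p\ge2$. Unrolling the recursion,
$$\theta_M-\theta^*=-(I-\Lambda G)^M\theta^*+\sum_{l=1}^M(I-\Lambda G)^{M-l}\Lambda\zeta_l. \tag{12}$$

Let $\tilde w=\phi^\top\theta_M$, and let $m_Q=k\int_Q\mu_1e\phi$, a bounded vector. Then
$$\int\mu_1e(\tilde w-w^*)=\frac1k\sum_Qm_Q^\top(\theta_M-\theta^*).$$
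The first term of (12) contributes $O(\nu^M)$ in $L^2$. The $l$-th term of its sum contributes $(P^{(l)}-P)F_l$, where on $Q$
$$F_l=m_Q^\top(I-\Lambda G)^{M-l}\Lambda\phi\,\big(1-T\phi^\top\theta_{l-1}\big).$$
This function is determined by the earlier batches, and $\mathbb E[PF_l^2]\lesssim1$. Each such term is therefore $O(n^{-1/2})$ in $L^2$.

Finally, clip $\tilde w$ to $[1+\eta/2,\,2/\eta]$ to obtain $\hat w_1$. Since $\alpha>0$, the function $w^*$ lies at least $\eta/4$ inside this interval for large $n$. Hence
$$|\hat w_1-\tilde w|\le|\tilde w-w^*|\,1\{|\tilde w-w^*|>\eta/4\}\lesssim|\theta_M-\theta^*|^M,$$
which is $O(\nu^M)$ in $L^2$. Together with (11), this gives
$$\left\|\int\mu_1(e\hat w_1-1)\right\|_2\lesssim n^{-1/2}+h^{\alpha+\beta}.$$
Applying the argument for (6) to each arm proves (i).

**Part (ii).** Partition $[0,1]^d$ into at least $N$ equal cubes. Let $A(x)\in\{0,1\}$ be an independent fair coin on each cube, and define
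$$\hat e(x)=\begin{cases}1/(N\hat w_1(x))&A(x)=1,\\1-1/(N\hat w_0(x))&A(x)=0.\end{cases}$$
The Hájek estimator is unchanged when all weights are multiplied by $2/N$. The rescaled treated weight is
$$W=\frac2{N\hat e}=2A\hat w_1+O(1/N).$$
It is bounded. Given the training data, $\int\mu_1e\hat w_1(2A-1)$ is centered with variance $O(1/N)$.

Let $r_N$ denote the rate in the proposition. Part (i), applied to $Y$ and to the constant outcome $1$, shows that the cross-fitted averages
$$H_Y=\frac1N\sum_iT_iY_iW(X_i),\qquad H_1=\frac1N\sum_iT_iW(X_i)$$
satisfy $\|H_Y-\mathbb EY(1)\|_2+\|H_1-1\|_2\lesssim r_N$.

The treated Hájek mean is $\hat m=H_Y/H_1$, defined as zero if no unit is treated. In either case, $|\hat m|\le L$ and
$$\hat m-\mathbb EY(1)=\big(H_Y-\mathbb EY(1)\big)+\hat m\,(1-H_1).$$
Its root MSE is therefore $O(r_N)$. The control arm is symmetric. ∎
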